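# The Power of Bounded Adversaries in LQR Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goel and Hassibi (2020) computed the regret of online LQR control against the optimal offline policy under i.i.d. noise, and observed that it is a lower bound for adversarial noise. We study how far this bound can be raised when each disturbance lies in the Euclidean unit ball. For a stabilizable and detectable time-invariant system with the Riccati terminal cost, the minimax regret per round is at most the Nehari value $\sigma^2$ known from energy-bounded noise. We prove that it equals $\sigma^2$ for every scalar system, and in every dimension under a contraction condition that covers $B=Q=R=I$ with arbitrary $A$. The i.i.d. bound can be smaller by an unbounded factor. With $n$ states, every online policy, linear or not, suffers at least $\beta_n\sigma^2$ per round asymptotically, where $\beta_1=1$, $\beta_2=8/\pi^2$, $\beta_3=3/4$, and $\beta_n>2/\pi$ for all $n$. This constant is optimal for $n\le2$. For time-varying systems the same constant holds relative to the standard semidefinite bound, and there it is optimal for every $n$.

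## 1. Introduction

Consider a system that starts at $x_0=0$ and follows

$$x_{t+1}=Ax_t+Bu_t+w_t ,$$

with state $x_t\in\mathbb R^n$, control $u_t\in\mathbb R^m$ and noise $w_t$. Each of the $T$ rounds costs $x_t^\top Qx_t+u_t^\top Ru_t$. An online policy must commit to $u_t$ before seeing $w_t$. Its *regret* is the amount by which its total cost exceeds that of the optimal offline policy, which knows all of the noise from the start.

Two noise models are well understood. For i.i.d. noise, Goel and Hassibi (2020) found the optimal regret per round. For noise of bounded total energy, Sabag et al. (2021) found the optimal regret per unit of energy. It is the value $\sigma^2$ of a Nehari problem, and a linear policy attains it.

The adversary in Goel and Hassibi's paper belongs to neither model: it must satisfy $\|w_t\|_2\le1$ in every round. Its minimax regret lies between the two known answers, and these can be far apart. For the integrator $A=B=R=1$ with $Q\to0$, the i.i.d. lower bound tends to $0$, while $\sigma^2$ tends to $1/4$. The usual proof that $\sigma^2$ is optimal does not close this gap, because it spends all of the energy in one decaying burst.

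We compare three quantities:

1. The **minimax regret** $V_T$, the smallest worst-case regret of any online policy.
2. The **linear minimax regret** $L_T$, where the policy must be affine in the past noise. It may vary with time and use unlimited memory.
3. The **semidefinite bound** $U_T$ of Didier et al. (2022), an efficiently computable upper bound on $L_T$. For time-invariant systems it equals $\sigma^2T-O(1)$.

### 1.1 Contributions of this paper

Our results fall into three parts.

First, in Section 4 we prove that $V_T\ge\beta_nU_T$ for every system with $n$ states, time-varying or not, and every horizon (Theorem 5). Here

$$\beta_n=\frac{n\,\Gamma(n/2)^2}{\pi\,\Gamma((n+1)/2)^2}=1,\ \frac8{\pi^2},\ \frac34,\ \frac{64}{9\pi^2},\ \dots$$

The earlier guarantee had the smaller constant $2/\pi$ and was proved for linear policies. Over time-varying systems, $\beta_n$ is optimal for every $n$. Our adversary moves a point around a sphere by random orthogonal maps.

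Second, in Section 5 we compute the minimax regret up to an additive constant for a class of time-invariant systems of arbitrary dimension (Theorem 7). Let $P$ solve the Riccati equation and let $F$ be Kalman's closed-loop matrix. If $P\succ0$ and $F^\top P^2F\preceq P^2$, then $V_T=\sigma^2T-O(1)$. For these systems, bounding each disturbance rather than the total energy costs the adversary almost nothing.

Third, in Section 6 we show that linear policies on time-invariant systems never go below $(8/\pi^2)\sigma^2$ per round, in any dimension. A two-state system shows that this constant is optimal (Theorem 8). Another two-state system shows that nonlinear policies can be strictly better than all linear ones (Theorem 9), which is impossible with one state.

All time-invariant statements assume stabilizability, detectability and the terminal cost $x_T^\top Px_T$. Two questions remain open. For time-invariant systems with $n\ge3$, we locate the best constant only within $[\beta_n,8/\pi^2]$. Also, our results give $L_T\le V_T/\beta_n$, but we do not claim that this comparison is tight for $n\ge2$.

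## 2. Related work

### 2.1 Regret-optimal control

Goel and Hassibi (2021) and Sabag et al. (2021) minimize regret against the offline policy under an energy bound. The infinite-horizon solution rests on the following theorem of Nehari (1957), in the matrix form of Page (1970).

**Theorem 1 (Nehari).** *Let $h_0,h_1,\dots$ be real matrices with $\sum_j\|h_j\|<\infty$, and let $\sigma$ be the operator norm of the block Hankel matrix $(h_{j+k})_{j,k\ge0}$. There is a strictly causal linear time-invariant map $w\mapsto y$ such that, for all square-summable $w$,*

$$\sum_t\Big\|y_t-\sum_{j\ge0}h_jw_{t+j}\Big\|^2\le\sigma^2\sum_t\|w_t\|^2 .$$

The closest work to ours is that of Didier et al. (2022). They introduce $U_T$ for pointwise ellipsoidal noise, and obtain $L_T\ge(2/\pi)U_T$ by applying the theorem of Nesterov (1998) to the quadratic form of each linear controller.

### 2.2 Linear and nonlinear policies

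Bertsimas et al. (2010) prove that affine policies minimize the worst-case cost in a class of one-dimensional problems. The case $n=1$ of Theorem 5 is an analogue for regret. Stoorvogel (1995) shows that nonlinear controllers can help under a peak-to-peak criterion. Hadjiyiannis et al. (2011) and Summers and Goulart (2013) compute instance-by-instance lower bounds for constrained control. Passing from the best linear rule to a Gaussian prior by duality, as we do at the start of Theorem 5, is standard in estimation; see Juditsky and Nemirovski (2018).

### 2.3 Rounding semidefinite programs

The constant $2/\pi$ comes from Gaussian rounding (Rietz, 1974; Nesterov, 1998). Solutions of low rank can be rounded better (Avidor and Zwick, 2005). In the static problem, $\beta_n$ is the known constant for rank $n$ (Briët et al., 2010, 2011), and our sharpness example in Theorem 5 is the classical one for that problem.

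These rounding theorems do not apply directly here. The rank of our semidefinite solution can grow with $T$, and the rounded noise must remain hard to predict for nonlinear policies. We show that the state dimension can take the place of the rank.

## 3. Model and preliminaries

### 3.1 Control setting

We allow time-varying data and a noise matrix:

$$x_{t+1}=A_tx_t+B_tu_t+E_tw_t,\qquad x_0=0,\qquad\|w_t\|\le1,$$

$$J(u,w)=\sum_{t=0}^{T-1}\big(x_t^\top Q_tx_t+u_t^\top R_tu_t\big)+x_T^\top Q_fx_T ,$$

where $Q_t,Q_f\succeq0$ and $R_t\succ0$. An online policy makes $u_t$ a Borel function of $w_0,\dots,w_{t-1}$. Its regret is

$$\mathrm{Reg}(w)=J(u,w)-\min_{u'}J(u',w).$$

Then $V_T$ and $L_T$ are the infima of $\sup_w\mathrm{Reg}(w)$ over all online policies and over affine ones, respectively.

Let $P_t$ solve the Riccati recursion with $P_T=Q_f$, and define

$$M_t=R_t+B_t^\top P_{t+1}B_t,\qquad K_t=M_t^{-1}B_t^\top P_{t+1}A_t,\qquad F_t=A_t-B_tK_t,$$

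$$D_t=B_tM_t^{-1/2},\qquad C_t=E_t^\top P_{t+1},\qquad\Phi_{t,k}=F_t\cdots F_{k+1},\qquad\Phi_{k,k}=I .$$

Regret minimization is a prediction problem. The next identity follows from Goel and Hassibi's description of the offline policy; see also Foster and Simchowitz (2020).

**Lemma 2.** *Let $y_k=-M_k^{1/2}(u_k+K_kx_k)$ and $(Hw)_k=D_k^\top\sum_{t=k}^{T-1}\Phi_{t,k}^\top C_t^\top w_t$. Then $\mathrm{Reg}(w)=\|y-Hw\|^2$.*

**Proof.** By backward induction, the offline cost-to-go is $x^\top P_kx+2x^\top s_k$ plus a constant, where $s_T=0$ and $s_k=F_k^\top(C_k^\top w_k+s_{k+1})$. The minimizing action at $x_k$ is

$$u_k^*=-K_kx_k-M_k^{-1}B_k^\top(C_k^\top w_k+s_{k+1}).$$

Playing $u_k$ instead adds $(u_k-u_k^*)^\top M_k(u_k-u_k^*)=\|y_k-(Hw)_k\|^2$ to the cost. Summing over $k$ proves the claim. ∎

The change of variables from $u$ to $y$ is causal, linear and causally invertible. We therefore describe policies by $y$. Affine policies are $y=Gw+c$ with $G$ strictly block lower triangular. Define

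$$U_T=\inf_G\ \max_{W\succeq0,\ \operatorname{Tr}W_{tt}\le1\ \forall t}\operatorname{Tr}\big((H-G)W(H-G)^\top\big).$$

Dualizing the inner maximum gives the semidefinite program of Didier et al. for $x_0=0$. Taking $W=ww^\top$ shows that $V_T\le L_T\le U_T$.

By a **time-invariant system** we mean one with constant data, $(A,B)$ stabilizable, $(Q^{1/2},A)$ detectable, and $Q_f$ equal to the stabilizing solution $P$ of the algebraic Riccati equation. Then $M,K,F,D,C$ are constant and $F$ is stable. Put

$$Z=\sum_{j\ge0}F^jDD^\top(F^\top)^j,\qquad\Pi=\sum_{j\ge0}(F^\top)^jC^\top CF^j,\qquad\sigma^2=\lambda_{\max}(Z\Pi).$$

The blocks of $H$ are $h_j=D^\top(F^\top)^jC^\top$. Their Hankel matrix is a product of two factors with Gramians $Z$ and $\Pi$, so its norm is $\sigma$. Theorem 1 gives

$$U_T\le\sigma^2T. \tag{1}$$

Goel and Hassibi's model has $E=I$. Any invertible $E$ reduces to this case through the change of coordinates $x\mapsto E^{-1}x$.

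### 3.2 Notation and terminology

Vector norms are Euclidean. We write $\|\cdot\|_F$ for the Frobenius norm and $X^+$ for the pseudoinverse. Given a filtration, $\mathbb E_t$ is conditional expectation at time $t$. Constants in $O(1)$ depend on the system but not on $T$.

A vector $\theta\in\mathbb R^n$ is *spherical* if it is uniform on the sphere of radius $\sqrt n$. It has identity covariance, and each coordinate has mean absolute value $\sqrt{\beta_n}$. A standard Gaussian vector is a spherical vector times an independent radial factor of mean less than one, so $\beta_n>2/\pi$. For every matrix $N$ with $n$ columns,

$$\mathbb E\|N\theta\|\ge\sqrt{\beta_n}\,\|N\|_F. \tag{2}$$

Indeed, by rotation invariance we may take $N$ diagonal, with entries $s_i\ge0$. Then (2) is Jensen's inequality for the norm of the vector $(s_i|\theta_i|)_i$.

## 4. The spherical adversary

An adversary would like to use Gaussian noise, but it must normalize each disturbance. Part of the loss from normalization is caused by the fluctuating length of a hidden $n$-dimensional Gaussian state. In this section we remove that fluctuation while keeping all the conditional means that matter.

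### 4.1 The structure of the adversary

We first turn martingales into lower bounds. Let

$$Z_t=\sum_{k=0}^t\Phi_{t,k}D_kD_k^\top\Phi_{t,k}^\top .$$

**Lemma 3.** *Let $\eta_0,\dots,\eta_{T-1}\in\mathbb R^n$ be square-integrable martingale differences, and set $z_{-1}=0$ and $z_t=F_tz_{t-1}+Z_t\eta_t$. For every adapted square-integrable $w$ and every online policy with finite expected regret,*

$$\mathbb E\,\mathrm{Reg}(w)\cdot\sum_t\mathbb E\,\eta_t^\top Z_t\eta_t\ \ge\ \Big(\sum_t\mathbb E\langle C_tz_t,w_t\rangle\Big)^2 .$$

**Proof.** Define $r_k=D_k^\top\sum_{s\ge k}\Phi_{s,k}^\top\eta_s$. Then $\mathbb E_{k-1}r_k=0$, and orthogonality of martingale differences gives $\mathbb E\|r\|^2=\sum_s\mathbb E\,\eta_s^\top Z_s\eta_s$. Moreover,

$$\mathbb E_t(H^\top r)_t=C_t\sum_{k\le s\le t}\Phi_{t,k}D_kD_k^\top\Phi_{s,k}^\top\eta_s=C_t\sum_{s\le t}\Phi_{t,s}Z_s\eta_s=C_tz_t .$$

Since $y_k$ is determined at time $k-1$, we have $\mathbb E\langle r,y\rangle=0$. Hence

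$$\mathbb E\langle r,Hw-y\rangle=\sum_t\mathbb E\langle C_tz_t,w_t\rangle.$$

Now apply Cauchy–Schwarz and Lemma 2. ∎

The second ingredient replaces a Gauss–Markov chain by a chain on ellipsoids.

**Lemma 4.** *Let $X_{-1}=0$ and $X_t=F_tX_{t-1}F_t^\top+N_t$, where $N_t\succeq0$. There is a Markov chain $(\theta_t)$ of spherical vectors such that $z_t=X_t^{1/2}\theta_t$ satisfies*

$$\mathbb E_{t-1}z_t=F_tz_{t-1},\qquad\operatorname{Cov}(z_t-F_tz_{t-1})=N_t .$$

**Proof.** Since $F_tX_{t-1}F_t^\top\preceq X_t$, the matrix $\Psi_t=(X_t^{1/2})^+F_tX_{t-1}^{1/2}$ is a contraction, and $X_t^{1/2}\Psi_t=F_tX_{t-1}^{1/2}$.

We use the classical fact that a contraction is an average of orthogonal matrices. In a singular value decomposition of $\Psi_t$, replace each singular value $s\in[0,1]$ by a random sign of mean $s$. This gives a random orthogonal matrix $O_t$ with mean $\Psi_t$.

Draw these matrices independently, start from an independent spherical $\theta_{-1}$, and let $\theta_t=O_t\theta_{t-1}$. Every $\theta_t$ is spherical, and

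$$\mathbb E_{t-1}z_t=X_t^{1/2}\Psi_t\theta_{t-1}=F_tz_{t-1}.$$

The innovation $z_t-F_tz_{t-1}$ is therefore uncorrelated with $z_{t-1}$. Its covariance is $X_t-F_tX_{t-1}F_t^\top=N_t$. ∎

### 4.2 The regret forced by the adversary

**Theorem 5.** *For every system with $n$ states and every horizon,*

$$\beta_nU_T\le V_T\le L_T\le U_T .$$

*For each $n$, no larger constant is valid for all time-varying systems.*

**Proof.** We may assume $U_T>0$. The objective defining $U_T$ is convex in $G$ and linear in $W$, and $W$ ranges over a compact convex set. By the minimax theorem, some feasible $W$ attains $U_T$ with the order of optimization reversed.

Let $g\sim\mathcal N(0,W)$, with its natural filtration, and put $r_k=(Hg)_k-\mathbb E_{k-1}(Hg)_k$. Gaussian conditional expectations are linear, so

$$U_T=\mathbb E\|r\|^2=\mathbb E\langle r,Hg\rangle.$$

Let $\hat z_t=\mathbb E_t\sum_{k\le t}\Phi_{t,k}D_kr_k$, and let $X_t$ be its covariance. Since $\mathbb E\|g_t\|^2\le1$,

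$$U_T=\sum_t\mathbb E\langle C_t\hat z_t,g_t\rangle\le\sum_t\|C_tX_t^{1/2}\|_F. \tag{3}$$

Because $\mathbb E_{t-1}r_t=0$, we have $\hat z_t=F_t\hat z_{t-1}+\nu_t$, with martingale differences

$$\nu_t=\sum_{k\le t}\Phi_{t,k}D_k\,(\mathbb E_t-\mathbb E_{t-1})r_k .$$

Thus $X_t=F_tX_{t-1}F_t^\top+N_t$, where $N_t=\operatorname{Cov}(\nu_t)$. The block row $(\Phi_{t,k}D_k)_{k\le t}$ has Gramian $Z_t$. It follows that $\nu_t$ lies in the range of $Z_t$, and that

$$\nu_t^\top Z_t^+\nu_t\le\sum_{k\le t}\|(\mathbb E_t-\mathbb E_{t-1})r_k\|^2.$$

Taking expectations and summing over $t$,

$$\sum_t\operatorname{Tr}(Z_t^+N_t)\le\mathbb E\|r\|^2=U_T. \tag{4}$$

Now let $z_t$ be the chain of Lemma 4 for these covariances. Its innovation has covariance $N_t$, so it also lies in the range of $Z_t$. Hence $\eta_t=Z_t^+(z_t-F_tz_{t-1})$ generates $z_t$ as in Lemma 3, and (4) gives $\sum_t\mathbb E\,\eta_t^\top Z_t\eta_t\le U_T$.

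The adversary plays $w_t=C_tz_t/\|C_tz_t\|$, or $0$ if the denominator vanishes. By (2) and (3),

$$\sum_t\mathbb E\langle C_tz_t,w_t\rangle=\sum_t\mathbb E\|C_tX_t^{1/2}\theta_t\|\ge\sqrt{\beta_n}\,U_T .$$

Lemma 3 yields $\mathbb E\,\mathrm{Reg}\ge\beta_nU_T$ for every online policy.

For sharpness, let $c_0,c_1,\dots$ be equidistributed on the unit sphere of $\mathbb R^n$. Take scalar noise with $E_t=c_t$, and let $A_t=R_t=Q_f=B_0=I$, $Q_t=0$, and $B_t=0$ for $t\ge1$. The only nonzero block of $Hw$ is $(Hw)_0=2^{-1/2}\sum_tc_tw_t$. The policy $y=0$ gives

$$V_T\le\frac12\max_{\|e\|=1}\Big(\sum_t|\langle c_t,e\rangle|\Big)^2=(\beta_n+o(1))\frac{T^2}{2n}.$$

On the other hand, the first block row of $G$ is zero, and $W_{st}=\langle c_s,c_t\rangle$ is feasible. Therefore

$$U_T\ge\frac12\Big\|\sum_tc_tc_t^\top\Big\|_F^2\ge\frac{T^2}{2n}.\qquad∎$$

The adversary never looks at the controls. The bound therefore also holds for the expected regret of randomized policies.

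## 5. The stationary adversary

From now on the system is time-invariant. We assume $\sigma>0$, since otherwise all of our lower bounds are trivial. Let $e$ be a unit top eigenvector of $Z^{1/2}\Pi Z^{1/2}$, and put $b=Z^{1/2}e$. Then

$$b^\top Z^+b=1,\qquad b^\top\Pi b=\sigma^2 .$$

The adversary should always inject its randomness along $b$. It remains free to choose the distribution of each step.

**Lemma 6.** *Let $(\varepsilon_t)_{t\in\mathbb Z}$ be stationary scalar martingale differences of variance one, and let $\bar z_t=\sum_{j\ge0}F^jb\,\varepsilon_{t-j}$. Then $\mathbb E\|C\bar z_t\|^2=\sigma^2$. For every adapted $w$ with $\mathbb E\|w_t\|^2\le1$ and every online policy,*

$$\sqrt{T\,\mathbb E\,\mathrm{Reg}(w)}\ \ge\ \sum_{t=0}^{T-1}\mathbb E\langle C\bar z_t,w_t\rangle-O(1).$$

**Proof.** The first claim is the identity $b^\top\Pi b=\sigma^2$. For the second, apply Lemma 3 with $\eta_t=Z^+b\,\varepsilon_t$. Since $Z_t\preceq Z$, we have $\sum_t\mathbb E\,\eta_t^\top Z_t\eta_t\le T$. Also,

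$$\bar z_t-z_t=\sum_{s<0}F^{t-s}b\,\varepsilon_s+\sum_{s=0}^tF^{t-s}(Z-Z_s)Z^+b\,\varepsilon_s .$$

Both $F^j$ and $Z-Z_j$ decay geometrically. The $L^2$ norms of these differences are therefore summable, and replacing $z_t$ by $\bar z_t$ changes the bound by $O(1)$. ∎

Taking independent Gaussian $\varepsilon_t$ gives a stationary Gaussian process $g_t=C\bar z_t/\sigma$ such that

$$\mathbb E\|g_t\|^2=1,\qquad\inf_G\mathbb E\|(H-G)g\|^2\ge\sigma^2T-O(1). \tag{5}$$

Together with (1), this shows that $U_T=\sigma^2T-O(1)$. Theorem 5 then gives

$$V_T\ge\beta_n\sigma^2T-O(1). \tag{6}$$

Normalization would lose nothing at all if $\|C\bar z_t\|$ were constant. The next theorem arranges this by moving along chords of an ellipsoid. The mean-zero step to one of two boundary points is familiar from dependent rounding (Bansal et al., 2018). Write $S=P-PBM^{-1}B^\top P$.

**Theorem 7.** *Consider a time-invariant system with $E=I$ and $P\succ0$.*

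1. *If $F^\top P^2F\preceq P^2$, then $\sigma^2T-O(1)\le V_T\le\sigma^2T$.*
2. *This condition holds if $\|S\|\le4\lambda_{\min}(Q)$. In particular, it holds for every $A$ whenever $\lambda_{\min}(Q)\,\lambda_{\min}(BR^{-1}B^\top)\ge1/4$.*
3. *In general, if $\kappa$ is the condition number of $P$, then*
$$V_T\ge\frac{4\sqrt\kappa}{(1+\sqrt\kappa)^2}\,\sigma^2T-O(1).$$

**Proof.** Let $Y\succ0$ satisfy $F^\top YF\preceq Y$, and let $\mathcal E=\{z:z^\top Yz=1\}$. For $z\in\mathcal E$, the point $Fz$ lies on or inside $\mathcal E$. The line $\tau\mapsto Fz+\tau b$ therefore meets $\mathcal E$ at parameters $\tau_-\le0\le\tau_+$. Move to $Fz+\tau b$, where $\tau$ has the unique mean-zero law on $\{\tau_-,\tau_+\}$.

The two roots are continuous in $z$. The probabilities are continuous wherever the roots differ, and the roots can coincide only at zero. So the transition kernel is weakly continuous. Since $\mathcal E$ is compact, the Krylov–Bogolyubov theorem provides a stationary chain $(z_t)_{t\in\mathbb Z}$.

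Its steps $\tau_t$ are bounded martingale differences, and $z_t=\sum_jF^jb\,\tau_{t-j}$ because $F$ is stable. Their variance is positive, since $z_t\ne0$. After rescaling, we can apply Lemma 6 with $C=P$ and $w_t=Pz_t/\|Pz_t\|$ to obtain

$$V_T\ge\frac{(\mathbb E\|Pz_0\|)^2}{\mathbb E\|Pz_0\|^2}\,\sigma^2T-O(1). \tag{7}$$

For the first claim, take $Y=P^2$. Then $\|Pz_0\|=1$, and (7) matches (1).

For the second, let $q=\lambda_{\min}(Q)$. We have $PF=SA$, and the Riccati equation reads $P=Q+A^\top SA$. Hence

$$F^\top P^2F=A^\top S^2A\preceq4q\,A^\top SA\preceq4q(P-qI)\preceq P^2 ,$$

where the last step is $(P-2qI)^2\succeq0$. The particular case follows from $S=(P^{-1}+BR^{-1}B^\top)^{-1}$.

For the third, take $Y=P$, which is allowed because $F^\top PF=P-Q-K^\top RK$. Then $\xi=\|Pz_0\|$ lies between $a_1=\lambda_{\min}(P)^{1/2}$ and $a_2=\lambda_{\max}(P)^{1/2}$. From $(\xi-a_1)(a_2-\xi)\ge0$ we get Kantorovich's inequality,

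$$\mathbb E\xi^2\le(a_1+a_2)\mathbb E\xi-a_1a_2\le\frac{(a_1+a_2)^2}{4a_1a_2}(\mathbb E\xi)^2 .$$

Substituting into (7) completes the proof. ∎

## 6. The optimal linear policy

### 6.1 The regret of linear policies

The expected regret of a linear policy depends only on the first two moments of the noise. An adversary can thus use square waves of random frequency against it, even though they are easy to predict nonlinearly.

**Theorem 8.** *Every time-invariant system satisfies*

$$L_T\ge\frac8{\pi^2}\sigma^2T-O(1).$$

*For every $\delta>0$, there is a time-invariant system with $n=2$, $E=I$ and $\sigma>0$ for which $L_T\le(8/\pi^2+\delta)\sigma^2T+O(1)$.*

**Proof.** Let $d(\omega)=\sigma^{-1}\sum_jCF^jb\,e^{-\mathrm ij\omega}$ be the transfer function of the process $g$ in (5). Draw $\omega\in[0,2\pi]$ with density $\|d(\omega)\|^2/2\pi$, and draw an independent uniform phase $\varphi$. With $v=d(\omega)/\|d(\omega)\|$, define the coordinates of the noise by

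$$w_t(i)=|v_i|\operatorname{sign}\cos(\omega t+\varphi+\arg v_i).$$

Then $\|w_t\|\le1$ and $\mathbb Ew_t=0$. As a function of $\varphi$, the first harmonic of $w_t$ is

$$\frac4\pi\operatorname{Re}\big(ve^{\mathrm i(\omega t+\varphi)}\big).$$

Averaging over $\varphi$ and $\omega$ shows that this process has covariance $(8/\pi^2)\operatorname{Cov}(g)$. The higher harmonics are uncorrelated with it at every pair of times. Hence $\operatorname{Cov}(w)\succeq(8/\pi^2)\operatorname{Cov}(g)$, and (5) proves the lower bound.

For the example, let $A$ be the planar rotation by $\omega=2\pi/\ell$, with $\ell$ a large integer. Take $B=R=I$, $Q=qI$ and $E=\operatorname{diag}(1,\epsilon)$, where $q,\epsilon>0$. Then $P=pI$ and $F=\rho A$, where $p^2=q(1+p)$ and $\rho=1/(1+p)$. Put $\gamma=p/\sqrt{1+p}$. Since $n=2$,

$$\sigma^2\ge\tfrac12\operatorname{Tr}(Z\Pi)\ge\frac{\gamma^2}{2(1-\rho^2)^2}.$$

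Identify $\mathbb R^2$ with $\mathbb C$, let $\lambda=\rho e^{-\mathrm i\omega}$, and let $\zeta$ denote the unit delay. The target $Hw$ is obtained by applying the anticausal filter $\gamma\zeta/(\zeta-\lambda)$ to $Ew$. Define

$$k(\zeta)=\frac1\ell\sum_{j=0}^{\ell-1}e^{\mathrm i\omega j}\zeta^j,\qquad G(\zeta)=\frac{\gamma\zeta}{\zeta-\lambda}\left(1-\frac{(1-\bar\lambda\zeta)\,k(\zeta)}{(1-\rho^2)\,k(\lambda)}\right).$$

The bracket vanishes at $\zeta=\lambda$. So $G$ is a polynomial with $G(0)=0$, and applying it to $Ew$ is a linear online policy. Its error filter is

$$\frac{\gamma\,k(\zeta)}{(1-\rho^2)\,k(\lambda)}\cdot\frac{\zeta(1-\bar\lambda\zeta)}{\zeta-\lambda},$$

and the second factor has modulus one on the unit circle.

The sequence $k(\zeta)Ew$ has at most $T+\ell$ nonzero terms. Each has modulus at most $\mu_\ell+\epsilon$, where

$$\mu_\ell=\max_\varphi\frac1\ell\sum_{j=0}^{\ell-1}|\cos(\omega j+\varphi)|\longrightarrow\frac2\pi\quad\text{as }\ell\to\infty .$$

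By Parseval's identity,

$$L_T\le\frac{2(\mu_\ell+\epsilon)^2}{k(\lambda)^2}\,\sigma^2(T+\ell).$$

Choose $\ell$ large and $\epsilon$ small. Then choose $q$ so small that $k(\lambda)=\ell^{-1}\sum_{j<\ell}\rho^j$ is close to one. Finally, change coordinates so that $E=I$. ∎

### 6.2 The advantage of nonlinear policies

Theorem 5 gives $V_T=L_T$ when $n=1$. With two states the difference can grow linearly in $T$. We make no attempt to optimize its size.

**Theorem 9.** *There is a time-invariant system with $n=2$ and $E=I$ for which $\limsup_TV_T/T<\liminf_TL_T/T$.*

**Proof.** Let $\rho=3/4$ and $a=1-\rho^2$. We begin with scalar noise and

$$A=\begin{pmatrix}0&0\\1&0\end{pmatrix},\quad B=\begin{pmatrix}1\\0\end{pmatrix},\quad E=\begin{pmatrix}a\\\rho\end{pmatrix},\quad Q=\begin{pmatrix}0&0\\0&1\end{pmatrix},\quad R=1 .$$

Here $P=I$ and $F=A$. After rescaling $y$, and with $w_T=0$,

$$2\,\mathrm{Reg}(w)=\sum_{t<T}(y_t-aw_t-\rho w_{t+1})^2 .$$

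*Linear policies.* With probability $2\rho/(1+\rho^2)$, group the rounds into consecutive pairs with a random offset, and give each pair an independent random sign. Otherwise use independent signs in every round. This noise has the same covariance as

$$g_t=\frac{\xi_t+\rho\xi_{t-1}}{\sqrt{1+\rho^2}},$$

where the $\xi_t$ are independent standard Gaussians. Given $(\xi_s)_{s<t}$, the unpredictable part of $ag_t+\rho g_{t+1}$ is $(\xi_t+\rho\xi_{t+1})/\sqrt{1+\rho^2}$, which has variance one. Hence $2L_T\ge T-1$.

*General policies.* It suffices to treat $w\in\{\pm1\}^T$. Indeed, a policy for signs extends to $[-1,1]^T$ by averaging its output over independent signs with means $w_t$. By Jensen's inequality, this does not increase its worst-case regret. By the minimax theorem, we may also assume that the law of $w$ is known to the policy.

Put $m_t=\mathbb E_{t-1}w_t$, $\varepsilon_t=w_t-m_t$ and $\delta_t=m_{t+1}-\rho\varepsilon_t$. Play $y_t=am_t$. For $t\le T-2$, the prediction error $e_t$ and the next disturbance are

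$$e_t=(\varepsilon_t+\rho\delta_t)+\rho\varepsilon_{t+1},\qquad w_{t+1}=(\rho\varepsilon_t+\delta_t)+\varepsilon_{t+1}.$$

Since $\varepsilon_{t+1}$ is orthogonal to the bracketed terms and $w_{t+1}^2=1$,

$$\mathbb Ee_t^2-1=a\big(\mathbb E\varepsilon_t^2-\mathbb E\varepsilon_{t+1}^2-\mathbb E\delta_t^2\big).$$

Summing gives, uniformly over laws,

$$2\,\mathbb E\,\mathrm{Reg}\le T-a\sum_{t\le T-2}\mathbb E\delta_t^2+O(1). \tag{8}$$

Call round $t$ *exceptional* if $|\delta_t|>0.02$. Call it a *reversal* if $w_t\ne\operatorname{sign}m_t$, with $\operatorname{sign}0=1$. A reversal has conditional probability $(1-|m_t|)/2$ and gives $|\varepsilon_t|=1+|m_t|$. Otherwise $|\varepsilon_t|=1-|m_t|$. There are three cases.

- If $0.37\le|m_t|\le0.8$, a reversal has probability at least $0.1$. It is exceptional, since $\rho|\varepsilon_t|>1.02$ while $|m_{t+1}|\le1$.
- If $|m_t|<0.37$, a non-reversal is either exceptional or gives $0.45\le|m_{t+1}|\le0.77$, which is the first case.
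- If $|m_t|>0.8$, a non-reversal is either exceptional or gives $|m_{t+1}|\le0.17$, which is the second case.

Non-reversals have probability at least $1/2$. So any three consecutive rounds contain an exceptional one with probability at least $1/40$, and they contribute at least $10^{-5}$ to the sum in (8). It follows that $2V_T\le(1-10^{-6})T+O(1)$.

Finally, append to $E$ a linearly independent column of norm $\epsilon$. The lower bound on $L_T$ persists, and the upper bound on $\sqrt{V_T/T}$ increases by $O(\epsilon)$, uniformly in $T$. For small $\epsilon$ the gap remains, and a change of coordinates gives $E=I$. ∎

## 7. Policy regret bounds

We now return to Goel and Hassibi's lower bound. By Lemma 2, zero-mean i.i.d. noise with covariance $W$ forces regret $\operatorname{Tr}(WCZC^\top)$ per round asymptotically. Noise in the unit ball has $\operatorname{Tr}W\le1$, so the best bound available by their method is

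$$\sigma_{\rm iid}^2=\lambda_{\max}(ZC^\top C).$$

This is the formula for $\sigma^2$ with only the first term of the series $\Pi$ retained. For $n=1$ that series sums to $C^2/(1-F^2)$. Combining (1), (6) and Theorems 7 and 8, we obtain the following.

**Theorem 10.** *Consider a time-invariant system with $n$ states, $E=I$ and $\|w_t\|\le1$.*

1. *The minimax regret satisfies $\beta_n\sigma^2T-O(1)\le V_T\le\sigma^2T$. The constant $\beta_n$ is optimal for $n=1$ and $n=2$.*
2. *If $n=1$, then*
$$\lim_{T\to\infty}\frac{V_T}T=\frac{B^2P^2}{(R+B^2P)(1-F^2)^2}=\frac{\sigma_{\rm iid}^2}{1-F^2}.$$
3. *If $P\succ0$ and $F^\top P^2F\preceq P^2$, then $V_T/T\to\lambda_{\max}(Z\Pi)$. This includes $B=Q=R=I$ with any $A$, in any dimension.*

In the last two cases, the linear policy of Theorem 1 is minimax among all online policies up to an additive constant. For the integrator in the introduction,

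$$\lim_{T\to\infty}\frac{V_T}T=\frac{(1+P)^3}{(2+P)^2},\qquad\sigma_{\rm iid}^2=\frac{P(1+P)}{2+P}.$$

Since $P\to0$ as $Q\to0$, the true adversarial rate exceeds the i.i.d. bound by an arbitrarily large factor.
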